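# PARTIALLY INSPECTED DECODING: A SQUARE-ROOT THRESHOLD FOR THE CAUSAL PRICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled autoregressive samples lose coverage when each lane's next-token law must survive inspection of the whole batch. Prefix-balanced decoding (PBD) determines this loss exactly. We study an inspector that may open any $m$ of the $K$ lanes, and prove that the worst-case loss tends to zero if and only if $m=o(\sqrt K)$. Below this threshold, one target-free coupling brings every nondecreasing concave prefix utility within a factor $1-o(1)$ of the marginal-preserving ceiling. The guarantee holds on every finite tree, regardless of depth or vocabulary, and the inspector's conditional laws are exact. When $m/\sqrt K\to\infty$, the worst-case loss tends to $1/e$, as it does for independent sampling. Variance behaves differently: inspection of two lanes already forces each prefix count's standard deviation to be at least PBD's minus two. Finally, convex-order optimizers, which exist at $m=1$ and $m=K$, can fail to exist throughout $2\le m\le c\sqrt K$.

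## 1 INTRODUCTION

Two contracts have been studied for a batch of $K$ coupled language-model samples. Under the first, each completed sample has the model's law. A prefix of mass $s$ can then be covered with probability $\min\{1,Ks\}$ (Vilnis et al., 2023; Li et al., 2026). Under the second, each lane keeps its next-token law after all current prefixes are revealed. Anonymous (2027) proves that PBD is optimal under this contract for every convex prefix-count cost. Its shortfall from $\min\{1,Ks\}$ is the *causal coverage price*.

These contracts protect an observer of one lane and an observer of all lanes. A consumer may lie between them: a judge compares two partial answers, or a worker reads one shard of a large batch. *How many lanes must an inspector see before the causal price has to be paid?*

The answer is of order $\sqrt K$. Our construction, *masked balancing*, produces a batch that covers the tree almost as well as the marginals permit. Yet any $m=o(\sqrt K)$ of its lanes are distributed exactly as independent samples, some of which have been duplicated. The duplicates are essential, since even three-wise independence limits coverage to about $2/3$ at $Ks=1$.

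The converse comes from low-degree polynomials. An inspector of $m$ lanes forces each rounding error to be orthogonal to all polynomials of degree below $m$ in the parent count. Degree one nearly recovers PBD's variance. Recovering its coverage price requires distinguishing small counts within $\{0,\dots,K\}$, which takes degree of order $\sqrt K$. Coverage and variance share an optimizer under both earlier contracts, but partial inspection treats them very differently.

## 2 THE PARTIAL CONTRACT AND THE MASKING CONSTRUCTION

**Decoder and counts.** A decoder is a finite rooted tree with positive child probabilities $q_v(c)$, absorbing leaves, and leaf law $P$. A coupling is a joint law of leaves $Y^1,\dots,Y^K$. Let $V_t^r$ be the prefix of $Y^r$ after $t$ rounds. For a node $z$, let $s_z$ be its mass and $N_z$ the number of lanes visiting it.

Write $\mathrm{Adj}(x)$ for the law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Among integer laws with that mean, it is least in convex order. PBD sends $\mathrm{Adj}(kq_v(c))$ of the $k$ lanes at $v$ to $c$, using fresh randomness in each round.

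**Definition 1** (Validity under $m$-lane inspection)**.** *For $1\le m\le K$, a coupling is* $m$-causal *if, for every $S\subseteq[K]$ with $|S|\le m$, every $r\in S$, and all $t,c$,*

$$\mathbb P(V_{t+1}^r=c\mid V_t^i,\ i\in S)=q_{V_t^r}(c).\tag{1}$$

The case $m=1$ is endpoint validity. The case $m=K$ is the round-causal contract of Anonymous (2027), with the prefix vector as public history. The inspector may choose its $m$ lanes adaptively, because each possible transcript is determined by the prefixes it opened. Utility is measured on all $K$ completed lanes.

**Why limited independence does not suffice.** Every $m$-wise independent coupling with marginals $P$ is $m$-causal. However, if $m\ge3$ and $s_z=1/K$, Bonferroni's inequality gives

$$\mathbb P(N_z>0)\le \mathbb E\left[N_z-\binom{N_z}{2}+\binom{N_z}{3}\right]=\frac23+\frac1{3K^2}.\tag{2}$$

Any $m$ lanes of a shuffled stratified sample are within total variation $O(m^2/K)$ of independent lanes, by the birthday bound (Diaconis & Freedman, 1980). Equation (2) shows that making this independence exact can destroy a constant fraction of the coverage.

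**Copy laws.** For a partition $\Lambda$ of $[m]$, the *copy law* $P^\Lambda$ draws one independent sample from $P$ for each part and gives it to every lane in that part. Each other lane is then either a copy of lane $r$ or independent of it, so Eq. (1) holds. That equation is linear in the joint law after clearing the conditioning probability. It therefore holds for mixtures of copy laws as well.

**Masked balancing.** The construction has three stages, governed by a large integer $b$.

1. Divide the output distribution into blocks of mass about $b/K$. Select $b$ balanced locations in each block by dependent rounding.
2. Build two multiplicity laws with equal low moments. The first almost always equals one. The second is usually zero and otherwise exceeds $b$. Under the second law, a balanced block is so sparse that its distribution can be subtracted, almost in full, from that of a Poisson collection of independently placed clusters. Substitute the first law in the subtracted component. Coverage rises, while the low moments stay fixed.
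3. Pad the batch to size $K$ and shuffle it. If the batch overflows, use an explicit repair that keeps its $m$-lane marginals among mixtures of copy laws.

## 3 A THRESHOLD FOR THE CAUSAL PRICE

Define the price at a node, and its worst case, by

$$\Delta_z(m)=\min\{1,Ks_z\}-\max_{\Pi\ m\text{-causal}}\mathbb P_\Pi(N_z>0),\qquad \Delta(K,m)=\sup_{\text{decoders},\,z}\Delta_z(m).$$

The price is nondecreasing in $m$. We have $\Delta_z(1)=0$, and $\Delta_z(K)$ is PBD's price. The maximizing coupling may know $z$, but our construction does not need to.

**Theorem 1** (Near-ceiling occupancy under partial inspection)**.** *There is an absolute constant $C$ with the following property. Suppose $0<\delta<1$ and*

$$K\ge C\delta^{-3}\big(m+\ln(1/\delta)\big)^2.$$

*Then every decoder has an exchangeable coupling in which any $m$ lanes follow a mixture of copy laws, and*

$$\mathbb E h(N_z)\ge(1-\delta)\,\mathbb E h\big(\mathrm{Adj}(Ks_z)\big)\tag{3}$$

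*for every node $z$ and every nondecreasing concave $h$ with $h(0)=0$. In particular, the coupling is $m$-causal and $\mathbb P(N_z>0)\ge(1-\delta)\min\{1,Ks_z\}$ for all $z$.*

The expectation on the right of Eq. (3) is the best possible under endpoint validity alone. Summing over nodes extends the guarantee to objectives such as the number of distinct outputs.

**Why the scale is $\sqrt K$.** At fixed $b$, matching $O(m)$ moments can be done with cluster sizes whose tail is exponential at scale $O(m)$. The repair can absorb an overflow of probability $e^{-\Omega(m)}$. A reserve of order $m\cdot m$ lanes achieves this.

For the converse, let $v_0,\dots,v_d=z$ be the path to $z$, with edge probabilities $p_t$. Put

$$N_t=N_{v_t},\qquad \xi_t=N_t-p_tN_{t-1},\qquad a_t=p_{t+1}\cdots p_d.$$

**Lemma 1** (Polynomial tests)**.** *Under an $m$-causal coupling, $\mathbb E[g(N_{t-1})\xi_t]=0$ for every polynomial $g$ of degree at most $m-1$.*

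Indeed, $\xi_t$ is the sum over $r$ of $\mathbf 1\{V_t^r=v_t\}-p_t\mathbf 1\{V_{t-1}^r=v_{t-1}\}$. Expand $g(N_{t-1})$ in lane indicators. Each monomial involves at most $m-1$ lanes, so Eq. (1) applies to those lanes together with $r$.

**Theorem 2** (Two tokens exhibit the threshold)**.** *Let $K\ge3$. If $z$ has depth two, $p_2\ge1/2$, and $Ks_z\le1$, then*

$$\Delta_z(m)\ge\tanh^2\!\left(\frac{m-1}{\sqrt K}\right)\Delta_z(K).$$

*For $p_1=3/(2K)$ and $p_2=2/3$, the last factor equals $1/6$.*

**Theorem 3** (Return of PBD's price on arbitrary paths)**.** *There is an absolute constant $C'$ such that, for every nonroot node $z$ and $0<\eta\le1/3$,*

$$m\ge C'\sqrt{\frac K{a_1}\ln\frac1\eta}\quad\Longrightarrow\quad \Delta_z(m)\ge\Delta_z(K)-8\eta Ks_z\ln\frac1{a_1}.$$

**Proof idea.** PBD's Bellman argument needs only that each $\xi_t$ be orthogonal to the slope of a value function. For coverage, this slope is monotone and becomes negligible once the count is well above $1/a_1$. A low-degree polynomial approximates it, and the accumulated error does not depend on depth.

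These bounds locate the threshold without a logarithmic gap.

**Theorem 4** (Square-root threshold)**.** *Let $K\to\infty$ with $m=m(K)$. Then $\Delta(K,m)\to0$ if and only if $m=o(\sqrt K)$. If $m/\sqrt K\to\infty$, then $\Delta(K,m)\to1/e$.*

## 4 VARIANCE AND THE LOSS OF A UNIVERSAL OPTIMIZER

**Pairs already enforce the variance.** Endpoint validity permits standard deviation at most $1/2$ at every node. On a finely divided path, PBD's standard deviation approaches the binomial value $\sqrt{Ks_z(1-s_z)}$. Up to an additive constant, this entire increase occurs between $m=1$ and $m=2$.

**Theorem 5** (Two-lane variance bound)**.** *For every decoder, node $z$, and $2$-causal coupling,*

$$\sqrt{\operatorname{Var}N_z}\ge\sqrt{\operatorname{Var}N_z^{\mathrm{PBD}}}-2.$$

**No single law is best.** Under full inspection, one aggregate variance objective identifies all universal optimizers (Anonymous, 2027, Theorem 2). Under partial inspection, an optimizer for all convex costs need not exist even at one node.

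**Corollary 1.** *There is an absolute $c>0$ such that, whenever $2\le m\le c\sqrt K$, some decoder has a node whose $m$-causal count laws have no least element in convex order.*

On the path used in the proof, pair inspection keeps the second moment large. High coverage then requires a third moment above that of independent sampling.

## 5 RELATED WORK AND SCOPE

**Relation to coupled decoding.** Arithmetic Sampling and QuasiMoTTo use the contract $m=1$ (Vilnis et al., 2023; Li et al., 2026). The contract $m=K$, the causal price, and the Bellman recursion used for Theorem 3 come from Anonymous (2027). Multicausal transport also imposes causality jointly on all processes (Acciaio et al., 2025). We know of no earlier analysis of the intermediate contracts.

**Relation to the polynomial method.** The scale $\sqrt K$ governs approximate inclusion–exclusion (Linial & Nisan, 1990). Benjamini et al. (2012) study limited independence through moment problems. Bogdanov et al. (2016) show that indistinguishability on few coordinates is a much weaker constraint, dual to approximate degree.

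The closest technical antecedent is the $\widetilde\Omega(\sqrt K)$ lower bound for image-size testing of Bun et al. (2018). We follow its plan of combining rapidly decaying dual polynomials and then correcting for oversized inputs. That problem places no restriction on the common low-order marginals. Ours requires them to be mixtures of copy laws, for arbitrary $P$, with every prefix near its ceiling. The Poisson substitution and the positive repair meet these requirements with no logarithmic loss in $K$.

Our multiplicity laws adapt the dual polynomial of Špalek (2008). Matching moments while separating support sizes is an idea of Raskhodnikova et al. (2009), developed further by Wu & Yang (2019). The rounding step is pivotal sampling (Deville & Tillé, 1998; Srinivasan, 2001). The repair uses classical polarization to write a symmetric measure as a signed mixture of product laws (compare Kerns & Székely, 2006).

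**Scope and use.** Theorem 1 is an existence result for large batches. Its constants give nothing at sizes such as $K=8$, and we report no experiments. The construction uses the leaf law and keeps its randomness private. We do not claim that the repair is efficient. For small $\delta$ and $m\ge2$, the batch size needed for price $\delta$ lies between orders $m^2/\delta$ and $\delta^{-3}(m+\ln(1/\delta))^2$. The exact dependence on $\delta$ remains open.

## 6 CONCLUSION

Exact conditional validity has a vanishing coverage cost on all decoders precisely when the inspector sees $o(\sqrt K)$ lanes. Well above that scale, the worst case is as costly as independent sampling. The variance cost arrives with the second inspected lane, and the simultaneous optimality available under the two extreme contracts can fail between them.

## A COMPLETE PROOFS

Sections A.1–A.4 prove Theorem 1 from first principles. Sections A.5–A.6 establish the converse and the threshold, using one cited approximation theorem. Section A.7 treats variance and convex order.

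### A.1 PARAMETERS AND BALANCED SELECTION

Put $b=\lceil14/\delta\rceil$. Theorem 1's conclusions for one value of $m$ imply them for smaller values, so replace $m$ by $\max\{m,\lceil\log_2b\rceil\}$. For large enough $C$, we may then assume

$$2^m\ge b,\qquad K\ge10^5m^2b^3.\tag{4}$$

Set $n=3m$. Let $K_0$ be the largest multiple of $b$ not exceeding $(1-1/b)K$. Then $K/b\le K-K_0\le2K/b$.

On a circle of circumference $K_0$, give the leaves consecutive arcs of lengths $K_0P(y)$ in depth-first order. Each node $z$ corresponds to an arc $I_z$ of length $K_0s_z$. Cut the circle at all leaf endpoints and all integers. The resulting *cells* $u\in\mathcal U$ have lengths $\pi_u\le1$. A cell drawn from $\mu=\pi/K_0$ determines a leaf with law $P$. For a nonnegative vector $x$ on cells, write

$$|x|=\sum_ux_u,\qquad x(z)=\sum_{u\subseteq I_z}x_u.$$

We identify sets of cells with their indicator vectors.

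Choose an offset uniformly from $\{0,\dots,b-1\}$. Starting there, divide the circle into *blocks* of length $b$. We construct a coupling for each offset and average at the end.

**Lemma 2** (Balanced selection)**.** *For each offset there is a random set $G$ of cells whose restrictions $G_B$ to blocks are independent and satisfy*

$$|G_B|=b,\qquad \mathbb P(A\subseteq G_B)\le\prod_{u\in A}\pi_u\quad\text{for all }A\subseteq B.$$

*After averaging over the offset, every node $z$ and integer $j\ge1$ satisfy*

$$\mathbb E\min\{G(z),j\}\ge\Big(1-\frac1{2b}\Big)\min\{K_0s_z,j\}.$$

*Proof.* In each block, start from $(\pi_u)_{u\in B}$ and process the tree from the leaves upward. While the current node contains two fractional coordinates, vary them within $[0,1]^2$ with their sum fixed. Move to one of the two ends of this segment, with probabilities making the move mean zero. Each move makes a coordinate integral. The total is $b$, so the process ends at the indicator of a $b$-set.

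The product of the coordinates in $A$ is affine or concave along every move. This proves the product bound. The total in a node is unchanged until that node has been processed, and at most one fractional coordinate then remains in it. Hence $G_B(z)$ is the adjacent rounding of the length of $B\cap I_z$.

Put $x=K_0s_z$. At most two blocks meet $I_z$ in nonintegral length. If fewer than two do, then $G(z)\sim\mathrm{Adj}(x)$ and there is no loss. Otherwise a block boundary lies inside $I_z$, an event of probability at most $\lceil x\rceil/b$. In that case $G(z)$ is an integer $k$ plus independent Bernoulli variables with means $r_1,r_2\in(0,1)$.

The function $\min\{\cdot,j\}$ is affine on $\{k,k+1,k+2\}$ unless $j=k+1$. In that case $x<j+1$, and the loss from $\min\{x,j\}$ is

$$\min\{r_1r_2,(1-r_1)(1-r_2)\}\le\tfrac14\min\{x,1\}.$$

The claim follows because $\lceil x\rceil\min\{x,1\}\le2\min\{x,j\}$ whenever $x<j+1$. □

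### A.2 TWO MULTIPLICITY LAWS WITH MATCHING MOMENTS

**Lemma 3.** *There are finitely supported nonnegative weights $\alpha,\beta$ on the positive integers such that:*

(i) *$\sum_w\alpha(w)w^j=\sum_w\beta(w)w^j$ for $1\le j\le n$, and both sums equal one at $j=1$;*

(ii) *$\alpha(1)\ge1-7/b$ and $\lambda:=\sum_w\beta(w)\le1/b$;*

(iii) *$\sum_w\beta(w)w^2e^{w/\theta}\le17bn$, where $\theta=8nb^2$.*

*Proof.* On the $n+2$ points $D=\{0,b\}\cup\{b^2k^2:1\le k\le n\}$, define

$$\psi(x)=\prod_{y\in D\setminus\{x\}}(y-x)^{-1}.$$

Up to a common sign these are divided-difference coefficients, so they annihilate polynomials of degree at most $n$. In particular, the positive and negative parts $\psi_\pm$ have the same total $\Psi$. Also $\psi(0)>0>\psi(b)$. Set

$$\alpha(1+x)=\frac{\psi_+(x)}{(1+x)\Psi},\qquad\beta(1+x)=\frac{\psi_-(x)}{(1+x)\Psi}.$$

Testing $\psi$ against $(1+x)^{j-1}$ proves (i). Since $\beta$ is supported above $b$, it follows that $\lambda\le1/b$.

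The identity $\prod_{0\le i\le n,\,i\ne k}|k^2-i^2|=(n-k)!(n+k)!/2$ gives

$$\frac{|\psi(b^2k^2)|}{\psi(0)}=\frac2{bk^2-1}\prod_{i=1}^k\Big(1-\frac k{n+i}\Big)\le\frac4{bk^2}e^{-k^2/(2n)}.\tag{5}$$

Thus $\psi(0)\le\Psi\le(1+7/b)\psi(0)$, which completes (ii).

In (iii), the point $x=b$ contributes at most $(b+1)e^{(b+1)/\theta}\le2b$. By Eq. (5) and $1+b^2k^2\le2b^2k^2$, the other points contribute at most

$$8b\sum_{k\ge1}e^{-k^2/(4n)}\le8b\sqrt{\pi n}\le15bn.\qquad\square$$

### A.3 SUBSTITUTION INSIDE A POISSON BATCH

Define a reference vector $Z$ as follows. Independently for each $w$, draw a Poisson number of clusters of size $w$, with mean $K_0\beta(w)$. Place each cluster in an independent cell with law $\mu$. Let $Z_u$ be the total size placed in $u$. The numbers of size-$w$ clusters in cells $u$ are independent Poisson variables with means $\pi_u\beta(w)$.

**Lemma 4** (Masking)**.** *For each offset there is a random vector $X\in\mathbb Z_{\ge0}^{\mathcal U}$, defined jointly with $G$, such that:*

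(i) *$\mathbb EF(X)=\mathbb EF(Z)$ for every polynomial $F$ of degree at most $3m$;*

(ii) *$\mathbb P(X_u\ge1\mid G)\ge1-9/b$ whenever $u\in G$.*

*Proof.* For $\omega\in\{\alpha,\beta\}$, form $G_B^\omega$ by independently giving each cell of $G_B$ multiplicity $w\ge1$ with probability $\omega(w)/(1+\lambda)$, and multiplicity zero otherwise. These probabilities sum to at most one by Lemma 3(i). Conditioning on $G_B$, the same statement shows that $G_B^\alpha$ and $G_B^\beta$ have equal mixed moments through degree $n$.

Under $\beta$, a selected cell receives zero with probability $1/(1+\lambda)$. For a vector $y$ on $B$ with support $A$, Lemma 2 therefore gives

$$\mathbb P(G_B^\beta=y)\le(1+\lambda)^{-b}\prod_{u\in A}\pi_u\beta(y_u).$$

On the other hand, $Z_B=y$ whenever each $u\in A$ receives one cluster of size $y_u$ and $B$ receives no others. Hence

$$\mathbb P(Z_B=y)\ge e^{-\lambda b}\prod_{u\in A}\pi_u\beta(y_u).$$

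It follows that $\mathrm{Law}(Z_B)\ge\kappa\,\mathrm{Law}(G_B^\beta)$, where

$$\kappa=\big((1+\lambda)e^{-\lambda}\big)^b\ge e^{-b\lambda^2/2}\ge1-\frac1{2b}.$$

Independently in each block, toss a coin of bias $\kappa$. On success set $X_B=G_B^\alpha$. Otherwise draw $X_B$ from the normalized nonnegative measure $\mathrm{Law}(Z_B)-\kappa\,\mathrm{Law}(G_B^\beta)$. The mixed moments of $X_B$ and $Z_B$ agree through degree $n$, and independence across blocks proves (i). For (ii), the probability is at least $\kappa\alpha(1)/(1+\lambda)\ge1-9/b$. □

### A.4 AN EXACT BATCH SIZE

Write $(x)_j=x(x-1)\cdots(x-j+1)$, and define

$$T(x)=\left(\frac{|x|-K_0}{K-K_0}\right)^{2m},\qquad\varepsilon=\frac{2^m}{(K)_m}\mathbb E\big[T(Z)|Z|^m\big].$$

The polynomial $T$ dominates the indicator of the overflow event $|x|>K$.

**Lemma 5** (Overflow bound)**.** *We have $(2e)^m\varepsilon\le1/b$.*

*Proof.* For $|t|\le1/\theta$, Lemma 3 gives

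$$\ln\mathbb Ee^{t(|Z|-K_0)}=K_0\sum_w\beta(w)(e^{tw}-1-tw)\le9Kt^2bn.$$

Take $t=\pm25n/(K-K_0)$, so that $|t|\le25nb/K$. By Eq. (4), $|t|\le1/\theta$ and $9Kt^2bn\le n$. Thus $W=(|Z|-K_0)/(K-K_0)$ satisfies $\mathbb Ee^{25n|W|}\le2e^n$.

For $y\ge0$ and $1\le j\le n$, we have $y^j\le(25e)^{-j}e^{25ny}$. Consequently both $\mathbb E|W|^{2m}$ and $\mathbb E|W|^{3m}$ are at most $2(e/625)^m$. Using $|Z|/K\le\max\{1,|W|\}$ and $(K)_m\ge(K/2)^m$, we obtain

$$(2e)^m\varepsilon\le4(8e^2/625)^m\le2^{-m}\le1/b.\qquad\square$$

*Proof of Theorem 1.* Fix the offset. We construct a law on $\mathcal U^K$ and then map cells to leaves.

**Padding.** For $|x|\le K$, take $x_u$ copies of each cell $u$, add $K-|x|$ independent draws from $\mu$, and shuffle uniformly. Call the resulting law $R_x$. Its first $m$ coordinates have law

$$M(x)=\frac1{(K)_m}\sum_{S\subseteq[m]}(K-|x|)_{m-|S|}\;x^{[S]}\otimes\mu^{\otimes([m]\setminus S)}.\tag{6}$$

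Here $x^{[S]}$ assigns to $(u_i)_{i\in S}$ the weight $\prod_u(x_u)_{\#\{i\in S:u_i=u\}}$. This weight counts injections from $S$ into the $|x|$ copies that produce the given cells.

Use Eq. (6) to define a symmetric signed measure $M(x)$ also when $|x|>K$. Its entries are polynomials of degree at most $m$. Its total mass is one by Vandermonde's identity.

Condition on the cluster sizes of $Z$. Each injection counted by $Z^{[S]}$ partitions $S$ according to clusters, and different clusters occupy independent cells. Therefore $\mathbb EM(X)=\mathbb EM(Z)$ is a real linear combination of copy laws $\mu^\Lambda$.

**Dominating the overflow.** Put $\zeta=\mathbb E[M(X)\mathbf 1\{|X|>K\}]$. If $|x|>K$ and $j\le m$, then $|(K-|x|)_j|\le|x|^j$. Also $0\le x^{[S]}\le x^{\otimes S}$. Entrywise,

$$|\zeta|\le\frac{\mathbb E[T(X)(X+|X|\mu)^{\otimes m}]}{(K)_m}=\frac{\mathbb E[T(Z)(Z+|Z|\mu)^{\otimes m}]}{(K)_m}=:\varepsilon Q.\tag{7}$$

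The equality uses Lemma 4 at degree $3m$. By the definition of $\varepsilon$, the measure $Q$ has mass one. Conditioning again on cluster sizes shows that $Q$ is a mixture of copy laws, now with nonnegative coefficients.

**Repair.** For $\mathbf u\in\mathcal U^m$ and nonempty $J\subseteq[m]$, let $\nu_{\mathbf u,J}$ be the empirical law of $(u_i)_{i\in J}$. Put

$$c_J=(-1)^{m-|J|}\frac{|J|^m}{m!},\qquad\Gamma=\sum_J|c_J|.$$

By inclusion–exclusion over the range of a map $[m]\to[m]$, the measure $\sum_Jc_J\nu_{\mathbf u,J}^{\otimes m}$ is the law of a uniform permutation of $\mathbf u$. In particular $\sum_Jc_J=1$. Hence $1\le\Gamma\le2^mm^m/m!\le(2e)^m$, and Lemma 5 gives $\varepsilon\le\varepsilon\Gamma\le1/b$.

Define

$$H=\sum_{\mathbf u,J}\big(c_J\zeta(\mathbf u)+|c_J|\varepsilon Q(\mathbf u)\big)\nu_{\mathbf u,J}^{\otimes K},\qquad\Pi=\frac{\mathbb E[R_X\mathbf 1\{|X|\le K\}]+H}{1+\varepsilon\Gamma}.$$

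Equation (7) makes $H$ nonnegative. Since $\zeta$ is symmetric, the $m$-coordinate marginal of $H$ is $\zeta+\varepsilon\Gamma Q'$. Here $Q'$ draws $\mathbf u\sim Q$, chooses $J$ with probability $|c_J|/\Gamma$, and resamples coordinates from $J$ with replacement. Resampling coordinates preserves mixtures of copy laws, so $Q'$ is such a mixture.

Thus $\Pi$ is nonnegative and exchangeable, and its $m$-coordinate marginal is

$$\frac{\mathbb EM(Z)+\varepsilon\Gamma Q'}{1+\varepsilon\Gamma}=\sum_\Lambda\gamma_\Lambda\mu^\Lambda.$$

This has mass one, so $\Pi$ is a probability law.

**Validity.** The coefficients $\gamma_\Lambda$ were computed from cluster sizes and choices of indices. They depend only on $K,m,b$. Apply the construction to a one-step decoder with $L$ equally likely leaves. As $L\to\infty$, the probability that the first $m$ leaves have equality pattern $\Lambda$ tends to $\gamma_\Lambda$. Hence every $\gamma_\Lambda$ is nonnegative. On every decoder and for every offset, any $m$ lanes therefore follow the mixture $\sum_\Lambda\gamma_\Lambda P^\Lambda$.

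**Utility.** Now average over the offset, and fix a node $z$ and an integer $j\ge1$. Given the offset and $G$, apply Lemma 4(ii) to $\min\{G(z),j\}$ selected cells in $I_z$. Lemma 2 then yields

$$\mathbb E\min\{X(z),j\}\ge\Big(1-\frac9b\Big)\Big(1-\frac1{2b}\Big)\Big(1-\frac2b\Big)\min\{Ks_z,j\}.$$

Given the cluster sizes, $Z(z)$ has mean $s_z|Z|$. Lemma 4(i) therefore gives

$$\mathbb P(|X|>K)\le\mathbb E[T(Z)(|Z|/K)^m]\le\varepsilon,$$

$$\mathbb E[X(z)\mathbf 1\{|X|>K\}]\le\mathbb E[Z(z)T(Z)(|Z|/K)^{m-1}]\le\varepsilon Ks_z.$$

Discarding the overflow thus costs at most $\varepsilon\min\{Ks_z,j\}$. Under $R_X$ we have $N_z\ge X(z)$, and $H$ contributes nonnegatively. After dividing by $1+\varepsilon\Gamma$,

$$\mathbb E_\Pi\min\{N_z,j\}\ge(1-14/b)\min\{Ks_z,j\}.$$

On $\{0,\dots,K\}$, every admissible $h$ is a nonnegative combination of the functions $\min\{\cdot,j\}$. Since $\mathbb E\min\{\mathrm{Adj}(x),j\}=\min\{x,j\}$ and $14/b\le\delta$, Eq. (3) follows. □

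### A.5 LOWER BOUNDS ON THE COVERAGE PRICE

*Proof of Theorem 2.* Let $\mathsf T_{m-1}$ be the Chebyshev polynomial of the first kind, and set

$$F(k)=\mathsf T_{m-1}\Big(\frac{K+2-2k}{K-2}\Big),\qquad g(k)=\frac{F(1)-F(k)}{F(1)+1}.$$

Then $g(1)=0$. For $2\le k\le K$ we have $|F(k)|\le1$, so $\tau\le g(k)\le1$, where

$$\tau=\frac{F(1)-1}{F(1)+1}=\tanh^2\!\Big((m-1)\operatorname{artanh}\frac1{\sqrt{K-1}}\Big)\ge\tanh^2\frac{m-1}{\sqrt K}.$$

We claim that, pointwise,

$$(N_2-1)_+\ge g(N_1)\xi_2+\tau(p_2N_1-1)_+.$$

For $N_1\le1$ the right side vanishes. For $N_1\ge2$, use $(N_2-1)_+\ge g(N_1)(N_2-1)$ and $p_2N_1\ge1$. Taking expectations and applying Lemma 1 gives

$$Ks_z-\mathbb P(N_2>0)=\mathbb E(N_2-1)_+\ge\tau\,\mathbb E(p_2N_1-1)_+.$$

The last expectation is smallest when $N_1\sim\mathrm{Adj}(Kp_1)$. It then equals PBD's price, because $\mathbb E(\mathrm{Adj}(x)-1)_+=(x-1)_+$. In the stated example, PBD has $N_1=1$ or $2$ with equal probability, giving $1/6$. □

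We next use the following published result (de Wolf, 2008, Section 2.1, in univariate form). If $1\le L\le K/2$ and $2^{-K}\le\eta\le1/3$, each threshold $\mathbf 1\{k\le j\}$ with $0\le j<L$ is approximated within $\eta$ on $\{0,\dots,K\}$ by a polynomial of degree $O(\sqrt{KL}+\sqrt{K\ln(1/\eta)})$. The implied constant is absolute.

For this proof and the variance proof, put $\underline p_t=\min\{p_t,1-p_t\}$. Let $D_t=N_t$ if $p_t\le1/2$, and let $D_t=N_{t-1}-N_t$ otherwise. Then $D_t$ is a nonnegative integer and

$$D_t=\underline p_tN_{t-1}\pm\xi_t,\qquad\underline p_t/p_t\le2(1-p_t).\tag{8}$$

*Proof of Theorem 3.* Let $f_t(k)$ be PBD's probability of missing $z$ when $k$ lanes start at $v_t$, and let $\bar f_t$ be its linear interpolation. Then

$$f_d(k)=\mathbf 1\{k=0\},\qquad f_{t-1}(k)=\bar f_t(p_tk).$$

By induction, each $f_t$ is convex and nonincreasing, with $f_t(0)=1$ and $f_t(1)=1-a_t$. Jensen's inequality gives $f_{t-1}(k)\le\mathbb Ef_t(\mathrm{Bin}(k,p_t))$, and hence $f_t(k)\le(1-a_t)^k$.

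Let $-g_t(k)$ be the right derivative of $\bar f_t$ at $p_tk$, using the left derivative at the endpoint $K$. The function $g_t$ is nonincreasing with values in $[0,a_t]$. Convexity gives

$$f_t(N_t)\ge f_{t-1}(N_{t-1})-g_t(N_{t-1})\xi_t.\tag{9}$$

Set $\ell=\lceil a_1^{-1}\ln(1/\eta)\rceil$. Since $m\le K$, the hypothesis with $C'\ge3$ ensures $2\ell\le K/2$ and $\eta\ge2^{-K}$. For $t\ge2$, convexity also gives

$$g_t(2\ell)\le\frac{f_{t-1}(\ell)}{p_t\ell}\le\frac{\eta a_1}{p_t}\le\eta a_t.$$

Thus $g_t(k)$ is within $\eta a_t$ of

$$\sum_{j=0}^{2\ell-1}\big(g_t(j)-g_t(j+1)\big)\mathbf 1\{k\le j\}.$$

The coefficients are nonnegative and sum to at most $a_t$. By the cited result, a polynomial of degree $O(\sqrt{K\ell})$ approximates $g_t$ within $2\eta a_t$. For large enough $C'$, this degree is at most $m-1$.

Equation (8) implies $\mathbb E|\xi_t|\le2\underline p_t\mathbb EN_{t-1}$. Moreover $a_t\mathbb EN_{t-1}=Ks_z/p_t$. Lemma 1 now yields

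$$\big|\mathbb E[g_t(N_{t-1})\xi_t]\big|\le2\eta a_t\mathbb E|\xi_t|\le8\eta Ks_z(1-p_t).$$

At the first step, Jensen gives $\mathbb Ef_1(N_1)\ge f_0(K)$. Sum the expectations of Eq. (9) over $t\ge2$, and use $\sum_{t\ge2}(1-p_t)\le\ln(1/a_1)$. The result is

$$\mathbb P(N_z=0)\ge f_0(K)-8\eta Ks_z\ln(1/a_1).\qquad\square$$

### A.6 THE THRESHOLD

*Proof of Theorem 4.* If $m=o(\sqrt K)$, Theorem 1 eventually applies for each fixed $\delta$, so $\Delta(K,m)\to0$. Conversely, Theorem 2 gives

$$\Delta(K,m)\ge\tfrac16\tanh^2\big((m-1)/\sqrt K\big).$$

Independent sampling shows that

$$\Delta(K,m)\le\sup_{x\ge0}\big(\min\{1,x\}-1+e^{-x}\big)=1/e.$$

For the matching limit, fix an integer $L\ge2$. Take a path with $p_1=L/K$, followed by $d-1$ edges of probability $p=L^{-1/(d-1)}$. Then $Ks_z=1$, $a_1=1/L$, and PBD has $N_1=L$.

For large $d$, the number of lanes that PBD removes from a group of $k\le L$ is $\mathrm{Bernoulli}(k(1-p))$. This law is within total variation $L^2(1-p)^2$ of $\mathrm{Bin}(k,1-p)$. The accumulated distance is at most $L^2\ln^2L/(d-1)$. PBD's miss probability therefore tends to $(1-1/L)^L$ as $d\to\infty$.

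If $m/\sqrt K\to\infty$, Theorem 3 eventually applies for fixed $L$ and $\eta$, uniformly in $d$. Hence

$$\liminf_{K\to\infty}\Delta(K,m)\ge(1-1/L)^L-8\eta\ln L.$$

Let $\eta\to0$ and then $L\to\infty$. □

### A.7 PAIR INSPECTION

*Proof of Theorem 5.* Write $\sigma_t^2=\operatorname{Var}N_t$, and mark PBD's quantities with a star. By Lemma 1, $\xi_t$ has mean zero and is uncorrelated with $N_{t-1}$. Thus $\sigma_t^2=p_t^2\sigma_{t-1}^2+\mathbb E\xi_t^2$, which gives

$$\sigma_d^2=\sum_ta_t^2\mathbb E\xi_t^2,\qquad a_{t-1}\sigma_{t-1}\le\sigma_d.\tag{10}$$

The same relations hold for PBD.

Let $\rho(x)=\{x\}(1-\{x\})$ be the variance of $\mathrm{Adj}(x)$. This function is $1$-Lipschitz and at most $1/4$. The integer variable $D_t$ has mean $x_t=\underline p_t\mathbb EN_{t-1}$, so

$$\rho(x_t)\le\operatorname{Var}D_t=\underline p_t^2\sigma_{t-1}^2+\mathbb E\xi_t^2.$$

It follows that

$$\rho(x_t)-\mathbb E\xi_t^2\le\min\{1/4,\underline p_t^2\sigma_{t-1}^2\}\le\underline p_t\sigma_{t-1}.$$

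Under PBD,

$$\mathbb E(\xi_t^*)^2=\mathbb E\rho(\underline p_tN_{t-1}^*)\le\rho(x_t)+\underline p_t\sigma_{t-1}^*.$$

Combining these bounds with Eqs. (8) and (10) yields

$$(\sigma_d^*)^2-\sigma_d^2\le(\sigma_d^*+\sigma_d)\sum_ta_t\frac{\underline p_t}{p_t}\le2(\sigma_d^*+\sigma_d)\sum_t(a_t-a_{t-1})\le2(\sigma_d^*+\sigma_d).$$

Therefore $\sigma_d^*-\sigma_d\le2$. □

*Proof of Corollary 1.* Choose $c$ small enough that $2\le m\le c\sqrt K$ forces $K\ge7$ and the hypothesis of Theorem 1 with $\delta=1/10$. Take a path of $d$ edges, each of probability $p=K^{-1/d}>1/2$. Pointwise,

$$\binom{N_t}2\ge\binom{N_{t-1}}2-(N_{t-1}-1)(N_{t-1}-N_t).$$

Lemma 1 gives $\mathbb E\binom{N_t}2\ge(2p-1)\mathbb E\binom{N_{t-1}}2$. Every $m$-causal coupling therefore satisfies

$$\mathbb E\binom{N_d}2\ge(2p-1)^d\binom K2\xrightarrow[d\to\infty]{}\frac{K-1}{2K}.$$

Suppose a least count law exists. Independent sampling is feasible and $k\mapsto\binom k3$ is discretely convex, so this law has $\mathbb E\binom{N_d}3\le1/6$. The inequality in Eq. (2) bounds its hit probability by $2/3+1/(2K)+o_d(1)$, which is below $3/4$ for large $d$.

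A least law must also minimize the convex cost $\mathbf 1\{N_d=0\}$. By Theorem 1, its hit probability is at least $9/10$, a contradiction. □
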